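# Analyticity of Cholesky and square root weighted central paths under strict complementarity: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study infeasible weighted central paths of semidefinite programs that have independent constraints, a positive definite starting point and a strictly complementary solution. The weight $W$ satisfies $\|W-\nu I\|<\nu/\sqrt2$ for some $\nu>0$; for Cholesky paths it may instead be any positive diagonal matrix. A 2007 preprint of Trnovská and Halická states that Cholesky and square root paths are analytic in $\sqrt\mu$ at $\mu=0$, and that they are analytic in $\mu$ exactly when $W$ is block diagonal in the optimal partition. We give a short, self-contained proof of all of this except one implication, which is false: a $2\times2$ example has a diagonal weight and a square root path that is not analytic in $\mu$. The same proof gives the correct necessary and sufficient condition for square root paths.

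**Key words:** Semidefinite programming, weighted central path, analyticity, strict complementarity.

**AMS subject classification:** 90C51, 90C22

## 1 Introduction

Let $S^n$ be the space of real symmetric matrices of order $n$, with inner product $X\bullet Y=\operatorname{tr}(XY)$, and let $S^n_{++}$ be the cone of matrices $X\succ0$. The spectral and Frobenius norms are written $\|\cdot\|$ and $\|\cdot\|_F$. For $A^1,\dots,A^m\in S^n$ put $\mathcal A(X)=(A^i\bullet X)_{i=1}^m$ and $\mathcal A^*(y)=\sum_i y_iA^i$. Together with $C\in S^n$ and $b\in\mathbb R^m$, these data define the problems

$$\min\{C\bullet X:\ \mathcal A(X)=b,\ X\succeq0\},\tag{P}$$

$$\max\{b^Ty:\ \mathcal A^*(y)+S=C,\ S\succeq0\}.\tag{D}$$

A feasible triple $(X,y,S)$ with $XS=0$ and $X+S\succ0$ is a *strictly complementary solution*.

Fix a weight $W\succ0$ and perturbations $\Delta b\in\mathbb R^m$, $\Delta C\in S^n$. The *weighted central path* consists of the solutions $(X(\mu),y(\mu),S(\mu))$, $\mu>0$, of

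$$\mathcal A(X)=b+\mu\Delta b,\qquad X\succ0,\tag{1}$$

$$\mathcal A^*(y)+S=C+\mu\Delta C,\qquad S\succ0,\tag{2}$$

$$F(X)^TS\,F(X)=\mu W.\tag{3}$$

For the *Cholesky path*, $F(X)$ is the lower Cholesky factor $L_X$. For the *square root path*, $F(X)=X^{1/2}$. Both maps $F$ are analytic on $S^n_{++}$.

The existence of such paths was established by Monteiro and Zanjácomo [10] and, for diagonal weights, by Chua [2] and Trnovská [13]. Much is known about their behavior at $\mu=0$ under strict complementarity. Halická [4] proved that the ordinary central path is analytic there. Preiss and Stoer [11] and Lu and Monteiro [6] did the same for the paths defined by $XS+SX=2\mu W$, and Chua [3] for Cholesky paths with diagonal weights. Lu and Monteiro [5] proved that square root paths are analytic in $\sqrt\mu$, and that they converge at rate $\mu$ or $\sqrt\mu$ according to whether $W$ is block diagonal or not. Related paths are treated in [14]. Without strict complementarity, analyticity after a substitution $\mu\mapsto\mu^k$ is studied in [1, 7] for the central path and for the paths $XS+SX=2\mu W$.

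Our subject is the main theorem of Trnovská and Halická [15, Propositions 3.4 and 4.1]. It asserts that both of our paths are analytic in $\sqrt\mu$ at zero, and that each is analytic in $\mu$ precisely when $W$ is block diagonal. We work under the assumptions of Section 2: independent constraints, strict complementarity, solvability of (1)–(2) at some $\mu_0>0$, and the same weights as in [15]. We prove the following.

- Both paths exist, are unique, and are analytic in $\sqrt\mu$ for $0\le\mu\le\mu_0$ (Proposition 3.1).
- The Cholesky path is analytic in $\mu$ at zero if and only if $W$ is block diagonal (Proposition 4.1(a)).
- The square root path is analytic in $\mu$ at zero if and only if, for all small $\mu>0$, $W$ preserves the spectral subspace of $X(\mu)$ belonging to the eigenvalues that tend to zero. This forces $W$ to be block diagonal (Proposition 4.1(b)).

The one remaining assertion of [15] is that a block diagonal weight *suffices* for the square root path. **This assertion is false**, as Section 4.3 shows.

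The proof has two steps. In Section 3, a diagonal scaling turns (1)–(3) into a single equation whose data are analytic in $\rho=\sqrt\mu$ and remain strictly feasible at $\rho=0$. The endpoint can then be treated like any other point of the path. In Section 4, we observe that replacing $\rho$ by $-\rho$ conjugates the weight by a reflection. The path is therefore even in $\rho$ exactly when the weight commutes with that reflection. No result from the literature on central paths is assumed.

Several ingredients are borrowed. Normalization followed by the implicit function theorem is the method of Stoer and Wechs [12]. Our scaling is that of [5, 11, 15], and the block triangular form of the normalized square root follows [5]. Lemma 2.1 combines the nonsingularity estimates of [8, 9, 13]. Existence by continuation appears in [11, 13], and the triangular invariance of the Cholesky condition underlies [2, 3]. Extending a rational family of subspaces across a point and testing a power series for evenness are both standard devices. What we add is their use in Lemmas 3.1 and 4.1 to replace most of the argument of [15], together with the counterexample and the corrected criterion.

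## 2 Preliminaries

The following hypotheses are in force from now on.

**Assumption 2.1** *The map $\mathcal A$ is onto, that is, the matrices $A^i$ are linearly independent.*

**Assumption 2.2** *The pair (P), (D) has a strictly complementary solution $(X^*,y^*,S^*)$.*

**Assumption 2.3** *For some $\mu_0>0$, a triple $(X^\circ,y^\circ,S^\circ)$ satisfies (1) and (2) with $\mu=\mu_0$.*

**Assumption 2.4** *Either $\|W-\nu I\|<\nu/\sqrt2$ for some $\nu>0$, or $F(X)=L_X$ and $W$ is diagonal with positive diagonal entries.*

In [15] the triple in Assumption 2.3 must also satisfy (3) for some weight. We do not need this.

For a partition $\{1,\dots,n\}=B\cup N$ and $M\in S^n$, let $M_B$, $M_N$ and $M_V$ be the $B\times B$, $N\times N$ and $B\times N$ submatrices. We call $M$ *block diagonal* if $M_V=0$. As in [15], we use coordinates in which $X^*$ and $S^*$ are block diagonal with

$$X^*_B\succ0,\qquad X^*_N=0,\qquad S^*_B=0,\qquad S^*_N\succ0.\tag{4}$$

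This is the *optimal partition*.

Such coordinates always exist. For the square root path, diagonalize $X^*$ and $S^*$ by one orthogonal matrix $Q$, listing $B$ first, and replace $W$ by $Q^TWQ$. For the Cholesky path, symmetric Gaussian elimination gives $X^*=T\Lambda T^T$ with $T$ unit lower triangular and $\Lambda$ diagonal. The change $X\mapsto T^{-1}XT^{-T}$, $S\mapsto T^TST$ preserves (3) with the same $W$, and gives (4) with $B=\{i:\Lambda_{ii}>0\}$. Here $B$ need not precede $N$, and our arguments for the Cholesky path do not require it to.

Call an analytic map $G:S^n_{++}\to\mathbb R^{n\times n}$ a *regular factor* if $G(X)G(X)^T=X$ and the matrix

$$H=G(X)^{-1}\,G'(X)[Z]$$

has only real eigenvalues, for all $X\succ0$ and $Z\in S^n$. The Cholesky factor is regular, because its $H$ is lower triangular.

**Lemma 2.1** *Let $G$ be a regular factor and $\|W-\nu I\|<\nu/\sqrt2$, or let $G(X)=L_X$ and $W$ be positive diagonal. Put $\Gamma(X)=G(X)^{-T}WG(X)^{-1}$. Then $Z\bullet\Gamma'(X)[Z]<0$ for all $X\succ0$ and all nonzero $Z\in S^n$.*

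*Proof.* Put $K=H+H^T$. Differentiation gives $Z=GKG^T$ and $\Gamma'(X)[Z]=-G^{-T}(H^TW+WH)G^{-1}$. Hence $K\ne0$ and

$$Z\bullet\Gamma'(X)[Z]=-2\operatorname{tr}(KWH).$$

The eigenvalues of $H$ are real, so $\operatorname{tr}(H^2)\ge0$ and

$$\|K\|_F^2=2\operatorname{tr}(KH)=2\|H\|_F^2+2\operatorname{tr}(H^2)\ge2\|H\|_F^2.$$

In the first case this gives

$$2\operatorname{tr}(KWH)\ge\nu\|K\|_F^2-2\|W-\nu I\|\,\|K\|_F\|H\|_F\ge\big(\nu-\sqrt2\,\|W-\nu I\|\big)\|K\|_F^2>0.$$

In the second case $H$ is triangular, so $\operatorname{tr}(KWH)=\operatorname{tr}(H^TWH)+\sum_iW_{ii}H_{ii}^2>0$. ■

**Proposition 2.1** *Let $\Gamma$ be as in Lemma 2.1, let $P:S^n\to S^n$ be an orthogonal projector, and let $\hat X,\hat S\succ0$. Then*

$$E(X)=(\mathrm{Id}-P)(X-\hat X)+P\big(\Gamma(X)-\hat S\big)$$

*has a nonsingular derivative everywhere on $S^n_{++}$, and exactly one zero there.*

*Proof.* The two summands lie in orthogonal subspaces. So if $E'(X)[Z]=0$, then $Z$ is in the range of $P$ and $\Gamma'(X)[Z]$ is in its kernel, and Lemma 2.1 gives $Z=0$. Likewise, if $X$ and $X+Z$ are zeros, then

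$$0=Z\bullet\big(\Gamma(X+Z)-\Gamma(X)\big)=\int_0^1Z\bullet\Gamma'(X+tZ)[Z]\,dt,$$

and again $Z=0$.

For existence, fix $\hat X$ and let $\Omega$ be the set of $\hat S\succ0$ for which a zero exists. It contains $\Gamma(\hat X)$, and it is open by the implicit function theorem. If $X$ is a zero and $S=\Gamma(X)$, then $(X-\hat X)\bullet(S-\hat S)=0$. By the definition of $\Gamma$ we obtain

$$X\bullet\hat S+\hat X\bullet S=\operatorname{tr}W+\hat X\bullet\hat S,\qquad \det X\,\det S=\det W.$$

While $\hat S$ stays in a compact subset of $S^n_{++}$, the first identity bounds $X$ and $S$. The second then keeps $X$ in a compact subset of $S^n_{++}$. Thus $\Omega$ is also closed in the connected set $S^n_{++}$, and so equals it. ■

## 3 Phase I: dependence on $\sqrt\mu$

### 3.1 Scaling of the feasibility conditions

For real $\rho$, let $D_\rho$ be the diagonal matrix with entries $1$ on $B$ and $\rho$ on $N$. Let $\bar D_\rho$ be the diagonal matrix with entries $\rho$ on $B$ and $1$ on $N$, so that $D_\rho\bar D_\rho=\rho I$. Put $\rho_0=\sqrt{\mu_0}$ and substitute

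$$\mu=\rho^2,\qquad X=D_\rho\tilde XD_\rho,\qquad S=\bar D_\rho\tilde S\bar D_\rho.\tag{5}$$

**Lemma 3.1** *There are matrices $\hat X_\rho,\hat S_\rho\succ0$ and orthogonal projectors $P_\rho$ on $S^n$, all analytic in $\rho$ on the closed interval $[0,\rho_0]$, with the following property. For $0<\rho\le\rho_0$, the linear equations in (1) and (2) hold for some $y$ if and only if*

$$(\mathrm{Id}-P_\rho)(\tilde X-\hat X_\rho)+P_\rho(\tilde S-\hat S_\rho)=0.\tag{6}$$

*Proof.* With $t=\rho^2/\mu_0$, the triple $(1-t)(X^*,y^*,S^*)+t(X^\circ,y^\circ,S^\circ)$ solves the linear equations. Under (5) its two matrices become

$$\hat X_\rho=(1-t)X^*+\mu_0^{-1}\bar D_\rho X^\circ\bar D_\rho,\qquad \hat S_\rho=(1-t)S^*+\mu_0^{-1}D_\rho S^\circ D_\rho.$$

These are polynomials in $\rho$, and they are positive definite for $0<\rho\le\rho_0$. At $\rho=0$ they are block diagonal, with blocks $X_B^*$, $X_N^\circ/\mu_0$ and $S_B^\circ/\mu_0$, $S_N^*$ respectively. So they are positive definite there too.

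Put $\mathcal A_\rho(Z)=\mathcal A(D_\rho ZD_\rho)$. For $\rho\ne0$, the linear equations say that $\tilde X-\hat X_\rho\in\ker\mathcal A_\rho$ and $\tilde S-\hat S_\rho\perp\ker\mathcal A_\rho$. This is (6), where

$$P_\rho=\mathrm{Id}-\mathcal A_\rho^*(\mathcal A_\rho\mathcal A_\rho^*)^{-1}\mathcal A_\rho$$

is the orthogonal projector onto $\ker\mathcal A_\rho$. It is a rational function of $\rho$ with norm at most one, so it has no pole at $\rho=0$. Its value there is an orthogonal projector by continuity. ■

### 3.2 Scaling of the centrality condition

For $\rho>0$ put $G_\rho(\tilde X)=D_\rho^{-1}F(D_\rho\tilde XD_\rho)$. Then $G_\rho G_\rho^T=\tilde X$, and (3) becomes

$$\tilde S=\Gamma_\rho(\tilde X):=G_\rho(\tilde X)^{-T}\,W\,G_\rho(\tilde X)^{-1}.\tag{7}$$

**Lemma 3.2** *The map $(\tilde X,\rho)\mapsto G_\rho(\tilde X)$ extends analytically to a neighborhood of each point of $S^n_{++}\times\{0\}$, and $G_\rho$ is a regular factor for every $\rho\ge0$.*

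*Proof.* For the Cholesky path, $G_\rho(\tilde X)=L_{\tilde X}$ does not depend on $\rho$, and there is nothing more to prove.

Consider the square root path. For $\rho>0$ we have $H=Y^{-1}\Delta Y$, where $Y=(D_\rho\tilde XD_\rho)^{1/2}\succ0$ and its variation $\Delta Y$ is symmetric. Such a product is similar to a symmetric matrix, so $G_\rho$ is regular.

Near $\rho=0$ we solve $GG^T=\tilde X$ with $G$ of the form

$$G=\begin{pmatrix}U_B&\rho U_V\\U_V^T&U_N\end{pmatrix},\qquad U\in S^n,\quad U_B\succ0,\quad U_N\succ0.$$

At $\rho=0$ there is exactly one solution, which we call $G_0(\tilde X)$:

$$U_B=\tilde X_B^{1/2},\qquad U_V=U_B^{-1}\tilde X_V,\qquad U_N=(\tilde X_N-\tilde X_V^T\tilde X_B^{-1}\tilde X_V)^{1/2}.$$

There, any variation $\Delta U$ gives a block triangular matrix $H=G^{-1}\Delta G$ with diagonal blocks $U_B^{-1}\Delta U_B$ and $U_N^{-1}\Delta U_N$. Its eigenvalues are real, so $G_0$ is regular.

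If the variation $G(H+H^T)G^T$ of $GG^T$ vanishes, then $H$ is skew-symmetric with real eigenvalues, so $H=0$ and $\Delta U=0$. By the implicit function theorem, the solution $U$ therefore continues analytically in $(\tilde X,\rho)$. The matrix $D_\rho G$ is symmetric and its square is $D_\rho\tilde XD_\rho$. Its leading block is $U_B\succ0$, with Schur complement

$$\rho\,\big(U_N-\rho\,U_V^TU_B^{-1}U_V\big).\tag{8}$$

For small $\rho>0$ this is positive definite. Hence $D_\rho G\succ0$, and $G=G_\rho(\tilde X)$. ■

### 3.3 Analyticity with respect to $\sqrt\mu$

**Proposition 3.1** *Let Assumptions 2.1–2.4 hold. For either choice of $F$, system (1)–(3) has exactly one solution for each $\mu\in(0,\mu_0]$. As a function of $\rho=\sqrt\mu$, this solution extends analytically to an open interval containing $[0,\rho_0]$.*

*Proof.* By (6) and (7), for $0<\rho\le\rho_0$ the system is equivalent to

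$$(\mathrm{Id}-P_\rho)(\tilde X-\hat X_\rho)+P_\rho\big(\Gamma_\rho(\tilde X)-\hat S_\rho\big)=0,\qquad\tilde X\succ0.\tag{9}$$

By Lemmas 3.1 and 3.2, the left side is analytic in $(\tilde X,\rho)$, and Proposition 2.1 applies for every $\rho\in[0,\rho_0]$, including $\rho=0$. So (9) has a unique solution $\tilde X(\rho)$, and the derivative in $\tilde X$ is nonsingular there.

The analytic implicit function theorem gives an analytic branch of solutions through each of these points. By uniqueness, the branch agrees with $\tilde X(\cdot)$ wherever both are defined. Finally, $X$ and $S$ are recovered from (5) and (7), and $y=(\mathcal A\mathcal A^*)^{-1}\mathcal A(C+\rho^2\Delta C-S)$. ■

## 4 Phase II: dependence on $\mu$

### 4.1 Reflection of the parameter

Write $p(\rho)=(X_\rho,y_\rho,S_\rho)$ for the analytic function of Proposition 3.1. It is also defined for small negative $\rho$. Its power series shows that *the path is analytic in $\mu$ at zero if and only if $p$ is even near zero*.

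Put $J=D_{-1}$, so that $JWJ=W$ if and only if $W_V=0$. By (5), the limit $X(0)$ is positive definite on the block $B$ and zero elsewhere. For $X\in S^n$ near $X(0)$ define

$$R(X)=\begin{cases}J&\text{for the Cholesky path,}\\ I-2\Pi(X)&\text{for the square root path,}\end{cases}$$

where $\Pi(X)$ is the spectral projector of $X$ for its $|N|$ smallest eigenvalues. We have $\Pi(X)=\frac1{2\pi i}\oint(zI-X)^{-1}dz$ over a fixed small circle about $0$. So in both cases $R$ is analytic, $R=R^T=R^{-1}$, and $R(X(0))=J$.

**Lemma 4.1** *For small $\rho>0$, the triple $p(-\rho)$ solves (1)–(3) with $\mu=\rho^2$ and with $W$ replaced by $RWR$, where $R=R(X_{-\rho})$.*

*Proof.* The matrix $Y_\rho=D_\rho G_\rho(\tilde X(\rho))$ is analytic near $\rho=0$ and equals $F(X_\rho)$ for $\rho>0$. By the identity theorem, the linear equations in (1) and (2) with $\mu=\rho^2$ remain valid for negative $\rho$, and so do

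$$Y_\rho Y_\rho^T=X_\rho,\qquad Y_\rho^TS_\rho Y_\rho=\rho^2W.$$

Now let $\rho>0$ be small. By (5), $X_{-\rho}$ and $S_{-\rho}$ are positive definite. It remains to show that $F(X_{-\rho})=Y_{-\rho}R$.

For the Cholesky path, $Y_{-\rho}J=D_{-\rho}L_{\tilde X(-\rho)}J$ is lower triangular with positive diagonal. It is therefore the Cholesky factor of $X_{-\rho}$.

For the square root path, $Y_{-\rho}$ is a symmetric square root of $X_{-\rho}$. The Schur complement (8) is negative definite at $-\rho$, so $Y_{-\rho}$ has $|B|$ positive and $|N|$ negative eigenvalues. Since $Y_0=\operatorname{diag}(U_B,0)$ with $U_B\succ0$, the negative eigenvalues are exactly those that tend to zero. Multiplication by $R$ reverses their signs and leaves the others unchanged. Hence $Y_{-\rho}R=X_{-\rho}^{1/2}$. ■

### 4.2 Analyticity with respect to $\mu$

**Proposition 4.1** *Let Assumptions 2.1–2.4 hold.*

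*(a) The Cholesky path is an analytic function of $\mu$ on $[0,\mu_0]$ if and only if $W_V=0$.*

*(b) The square root path is an analytic function of $\mu$ on $[0,\mu_0]$ if and only if $W$ commutes with $\Pi(X(\mu))$ for all small $\mu>0$. This condition implies $W_V=0$.*

*Proof.* By Proposition 3.1, only $\mu=0$ is in question. We claim that $p$ is even if and only if

$$R(X_\rho)\,W\,R(X_\rho)=W\qquad\text{for all small }\rho>0.\tag{10}$$

If $p$ is even, compare Lemma 4.1 with (3) to get (10). Conversely, (10) extends to small negative $\rho$ by the identity theorem. Lemma 4.1 then says that $p(-\rho)$ and $p(\rho)$ solve the same system (1)–(3), so they are equal by uniqueness.

For the Cholesky path, (10) reads $JWJ=W$, which proves (a). For the square root path, (10) is the commutation condition in (b), and letting $\rho\to0$ gives $JWJ=W$. ■

For $W=I$ both conditions hold trivially, and we recover the theorem of [4].

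### 4.3 A counterexample for the square root path

Take $n=m=2$, $\Delta b=0$, $\Delta C=0$, any $a\in(0,1]$, and

$$C=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad A^1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad A^2=\begin{pmatrix}0&1\\1&-2\end{pmatrix},\quad b=\begin{pmatrix}1\\0\end{pmatrix},\quad W=\begin{pmatrix}1+a&0\\0&1\end{pmatrix}.$$

**Proposition 4.2** *These data satisfy Assumptions 2.1–2.4 and the hypotheses of [15], and $W_V=0$. Along the square root path,*

$$S_{12}(\mu)=-\mu-a\mu^{3/2}+O(\mu^2).$$

*In particular, this path is not analytic in $\mu$ at $\mu=0$.*

*Proof.* The linear constraints say that

$$X=\begin{pmatrix}1&t\\t&t\end{pmatrix}\ \text{ for some }t,\qquad S_{22}+2S_{12}=1.$$

The triple $X^*=A^1$, $y^*=0$, $S^*=C$ is strictly complementary, with $B=\{1\}$ and $N=\{2\}$. The choice $t=1/2$, $S=I$ is strictly feasible, and Assumption 2.4 holds with $\nu=1+a/2$. Proposition 3.1 shows that (1)–(3) is solvable, which is the further hypothesis of [15]. By (5), $t=O(\mu)$ along the path.

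Put $\delta=\sqrt{t(1-t)}$ and $\tau=\sqrt{1+t+2\delta}$. The Cayley–Hamilton theorem gives $X^{1/2}=(X+\delta I)/\tau$. So the first column of $X^{-1/2}$ is $v=(t+\delta,\,-t)^T/(\tau\delta)$. Condition (3) gives $S=\mu(X^{-1}+a\,vv^T)$, and therefore

$$S_{12}=-\frac{\mu}{1-t}\Big(1+a\,\frac{t+\delta}{\tau^2}\Big),\qquad S_{22}=\frac{\mu}{t(1-t)}\Big(1+a\,\frac{t^2}{\tau^2}\Big).$$

The equation $S_{22}+2S_{12}=1$ now yields $t=\mu+O(\mu^2)$. Hence $(t+\delta)/\tau^2=\sqrt\mu+O(\mu)$, and the expansion follows. ■

The gap in [15] lies in its Sections 4.3 and 4.4. The map called $\bar F^2$ there has coefficients $\sqrt\mu$ and $\mu\sqrt\mu$. It is not analytic in $\mu$ at zero, so the implicit function theorem does not give analyticity in $\mu$. The corresponding map for the Cholesky path has no such terms.

## 5 Conclusion

The only earlier proof of the Cholesky criterion known to us is that of Trnovská and Halická. It uses blockwise asymptotic estimates, a two-stage elimination of the constraints, two different normalizations and a separate Jacobian analysis for each. It also imports existence, uniqueness and the nonsingularity estimates from other papers. Here the single equation (9) gives existence, uniqueness and analyticity in $\sqrt\mu$ together, and the criterion for analyticity in $\mu$ follows from a change of sign.

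The proof also explains why the two paths behave differently. For the Cholesky factor the reflection is the constant matrix $J$. For the square root it turns with the eigenvectors of $X(\mu)$, and a block diagonal weight is only guaranteed to commute with its limit.

All our statements about [15] concern the preprint of December 2007. We recall that a journal version appeared in *Optimization Methods and Software* in 2010, with an abstract confined to Cholesky paths. We have not been able to consult it, and its authors may already have noticed the difficulty with the square root.

## References

[1] S. Basu and A. Mohammad-Nezhad, *On the complexity of analyticity in semi-definite optimization*, arXiv:2301.06257, 2023.

[2] C. B. Chua, *A new notion of weighted centers for semidefinite programming*, SIAM Journal on Optimization **16** (2006), 1092–1109.

[3] C. B. Chua, *Analyticity of weighted central paths and error bounds for semidefinite programming*, Mathematical Programming **115** (2008), 239–271.

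[4] M. Halická, *Analyticity of the central path at the boundary point in semidefinite programming*, European Journal of Operational Research **143** (2002), 311–324.

[5] Z. Lu and R. D. C. Monteiro, *Error bounds and limiting behavior of weighted paths associated with the SDP map $X^{1/2}SX^{1/2}$*, SIAM Journal on Optimization **15** (2004), 348–374.

[6] Z. Lu and R. D. C. Monteiro, *Limiting behavior of the Alizadeh–Haeberly–Overton weighted paths in semidefinite programming*, Optimization Methods and Software **22** (2007), 849–870.

[7] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080, 2026.

[8] R. D. C. Monteiro and T. Tsuchiya, *Polynomial convergence of a new family of primal-dual algorithms for semidefinite programming*, SIAM Journal on Optimization **9** (1999), 551–577.

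[9] R. D. C. Monteiro and P. R. Zanjácomo, *Implementation of primal-dual methods for semidefinite programming based on Monteiro and Tsuchiya Newton directions and their variants*, Optimization Methods and Software **11** (1999), 91–140.

[10] R. D. C. Monteiro and P. R. Zanjácomo, *General interior-point maps and existence of weighted paths for nonlinear semidefinite complementarity problems*, Mathematics of Operations Research **25** (2000), 381–399.

[11] M. Preiss and J. Stoer, *Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems*, Mathematical Programming **99** (2004), 499–520.

[12] J. Stoer and M. Wechs, *Infeasible-interior-point paths for sufficient linear complementarity problems and their analyticity*, Mathematical Programming **83** (1998).

[13] M. Trnovská, *Existence of weighted interior-point paths in semidefinite programming*, Proceedings of the 15th International Scientific Conference on Mathematical Methods in Economics and Industry, Herľany, Slovakia, 2007.

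[14] M. Trnovská, *Limiting behavior and analyticity of two special types of infeasible weighted central paths in semidefinite programming*, Acta Mathematica Universitatis Comenianae **79** (2010), 111–127.

[15] M. Trnovská and M. Halická, *Limiting behavior and analyticity of weighted central paths in semidefinite programming*, preprint, Comenius University, Optimization Online, December 2007.
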